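# The Exchange Rate of Pseudo-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-IDS explores by pretending that each action reveals its optimal value. We ask *how much real information this pretense buys*. When episodes last $\tau$ timesteps, the regret of an episode is bounded by a multiple of the $2^\tau$-th root of the information it delivers, and this root cannot be improved. Worst-case regret over $L$ episodes is therefore of order $L^{1-2^{-\tau}}$. In one simple environment, learning takes a number of episodes that is doubly exponential in $\tau$. The best choice of a pessimism constant changes the order to $L^{1-1/(\tau+1)}$. An agent that counts the shortfall it has already sunk, and clips pseudo-information at that scale, attains $\sqrt L$ without tuning.

## 1 Introduction

*"In for a penny, in for a pound."*

This proverb reads as an endorsement of the sunk cost fallacy. For an agent that maximizes a sum it is indeed bad advice, since past costs shift all options equally. An agent that minimizes a ratio is in a different position. If it has paid to come within reach of information and then declines to collect, the payment was wasted. Worse, the uncollected information remains, and it can lure the agent back in the next episode.

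### 1.1 Promised Versus Delivered Information

Information-directed sampling (IDS) minimizes the ratio of squared expected shortfall to information gain (Russo and Van Roy, 2018). When information is delayed, the gain depends on actions not yet taken. Lu et al. (2023) remove this dependence through a fiction. Their *value-IDS* agent credits each action with the information it would gain by observing that action's optimal value. They call this *pseudo-information*.

Regret bounds, however, require information that is actually acquired. Pseudo-information is a promise made at one state on behalf of later states, each of which solves its own optimization problem. At what rate is that promise redeemed?

### 1.2 Timesteps Versus Episodes

Agents that commit to a policy for a whole episode are well understood. Hao and Lattimore (2022) establish square-root regret for IDS over policies, and Goo and Hong (2026) show that posterior sampling is minimax optimal, to leading order and up to logarithms, in tabular problems.

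Less is known about applying IDS one timestep at a time, which is the form used with neural networks (Nikolov et al., 2019; Lu et al., 2023). Lu et al. prove a square-root bound for one family of deterministic chains. They also report a result of Qin (2023): for related chains, the coefficient of the square root grows exponentially with $\tau$. Their simulations nevertheless show learning times that scale gracefully, and they leave other environments open. Hao et al. (2022) show that a per-context form of IDS can be myopic, through lower bounds that are still of square-root order. Hao and Lattimore (2022) note that value-IDS lacks a general regret guarantee, and we know of none since.

### 1.3 Preview

Section 3 establishes a regret bound for value-IDS in every episodic environment, and Section 4 matches it. Section 5 determines the effect of the pessimism term that Lu et al. propose as a heuristic. Section 6 presents a repair. For fixed $\tau$, three actions, and bounded entropy, the worst-case orders are as follows.

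| Agent | Regret over $L$ episodes | Episodes to reach average regret $\epsilon$ |
|---|---|---|
| value-IDS | $L^{1-2^{-\tau}}$ | $\epsilon^{-2^\tau}$ |
| with the best pessimism constant | $L^{1-1/(\tau+1)}$ | $\epsilon^{-(\tau+1)}$ |
| sunk-cost IDS | $L^{1/2}$ | $\epsilon^{-2}$ |

## 2 Environments and Agents

### 2.1 Episodic Environments

An environment $\mathcal E=(\mathcal A,\mathcal O,\rho)$ has finite action and observation sets, and $\rho$ is drawn from an arbitrary prior. Sets also denote their cardinalities. Episode $\ell$ comprises times $\ell\tau,\ldots,(\ell+1)\tau-1$, which we call its stages $1,\ldots,\tau$.

The situational state $S_t$ encodes the stage and resets at the start of each episode. It is updated by a known function of $(S_t,A_t,O_{t+1})$, where $O_{t+1}\sim\rho(\cdot|S_t,A_t)$. It may be the entire history of the current episode. Rewards $R_{t+1}=r(S_t,A_t,O_{t+1})$ are nonnegative and sum to at most one per episode.

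Let $Q_*$ and $V_*$ denote optimal values over the remainder of the episode, as in Appendix B of Lu et al. (2023). Let $\pi_*(s)$ be the first optimal action in a fixed ordering. Agents maintain exact posteriors, and a subscript $t$ on $\mathbb E$, $\mathbb P$, $\mathrm{Var}$ or $\mathbb I$ indicates conditioning on the realized history $H_t$. The expected shortfall of an action is
$$\Delta_t(a)=\mathbb E_t[V_*(S_t)-Q_*(S_t,a)].$$
By the usual shortfall decomposition, the regret $D_\ell\le1$ of episode $\ell$ is the sum of $\mathbb E[\Delta_t(A_t)]$ over its timesteps. We write $\mathrm{Regret}(L)=\sum_{\ell<L}D_\ell$.

The learning target $\chi$ is any function of $\mathcal E$ that determines $\pi_*$. Information is measured in nats, and $h$ is the binary entropy function. The information delivered in episode $\ell$, and in total, is
$$J_\ell=\mathbb I(\chi;H_{(\ell+1)\tau}|H_{\ell\tau}),\qquad b=\sum_{\ell<L}J_\ell=\mathbb I(\chi;H_{L\tau})\le\mathbb H(\chi).$$
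With $\mathcal S$ states we also have $b\le\mathcal{SAO}\ln(L+1)$, because counts of state-action-observation triples are sufficient statistics.

### 2.2 Value-IDS

For a function $f$ of actions and a distribution $\nu$, write $f(\nu)=\sum_a\nu(a)f(a)$. Given a pseudo-information gain $g_t\ge0$, value-IDS samples $A_t$ from
$$\nu_t\in\arg\min_\nu\ \frac{\Delta_t(\nu)^2}{g_t(\nu)},$$
with $0/0=0$. To treat its versions together, let
$$\overline Q_t(a)=\mathbb E_t[Q_*(S_t,a)],\qquad \tilde Q_t(a)=\mathbb E_t[Q_*(S_t,a)|\chi],$$
$$v_t(a)=\mathrm{Var}_t(\tilde Q_t(a)),\qquad w_t(a)=\mathrm{Var}_t\big(\mathbb E_t[Q_*(S_t,a)|\pi_*(S_t)]\big).$$
Note that $w_t\le v_t\le\mathrm{Var}_t(Q_*(S_t,\cdot))$. For $\kappa\ge1$, we say that the agent is *$\kappa$-calibrated* if, at all times,
$$w_t/\kappa\le g_t\le v_t .$$

This covers the following agents from Section 6.3 of Lu et al. (2023), with $Q_*$ as the pseudo-observed value function.

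- **Variance-IDS** uses either $g_t=w_t$ or $g_t(a)=\mathrm{Var}_t(Q_*(S_t,a))$. These are $1$-calibrated, with $\chi=\pi_*$ and $\chi=Q_*$, respectively.
- **Value-IDS with Gaussian noise** $W\sim N(0,\sigma^2)$ uses, up to an irrelevant scale factor, $g_t(a)=2\sigma^2\,\mathbb I_t(\chi';Q_*(S_t,a)+W)$, where $\chi'$ is $\pi_*(S_t)$, $\pi_*$, or $Q_*$. It is calibrated with $\chi=Q_*$ and $\kappa=1+1/(4\sigma^2)$. The upper bound follows from the capacity of the Gaussian channel. The lower bound follows from the Donsker–Varadhan inequality, since the pseudo-observation is $(\sigma^2+1/4)$-sub-Gaussian.

Our lower bounds also cover **noiseless value-IDS**, for which $g_t(a)=\mathbb I_t(\pi_*(S_t);Q_*(S_t,a))$. This is the version that Lu et al. analyze on chains.

## 3 Redeeming Pseudo-Information

### 3.1 Information Gain

We use two facts from Russo and Van Roy (2016). First, by Pinsker's inequality, if $G\in[0,1]$ is a function of data $H$, then
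$$\mathrm{Var}(\mathbb E[G|\chi])\le\tfrac12\mathbb I(\chi;H).\tag{1}$$
Second, the distribution $\nu_t^*=\mathbb P_t(\pi_*(S_t)=\cdot)$ satisfies
$$\Delta_t(\nu_t^*)^2\le\mathcal A\,w_t(\nu_t^*).\tag{2}$$
To see this, let $e_a=\mathbb E_t[Q_*(S_t,a)|\pi_*(S_t)=a]-\overline Q_t(a)$. Then $\Delta_t(\nu_t^*)=\sum_a\nu_t^*(a)e_a$ and $w_t(a)\ge\nu_t^*(a)e_a^2$, so (2) follows from Cauchy–Schwarz.

The next result says that pseudo-information is always redeemed, either as real information or as shortfall later in the episode.

**Lemma 1. (redemption)** For every agent and every time $t$ in episode $\ell$,
$$\mathbb E[v_t(A_t)]\le J_\ell+2\sum_{u=t+1}^{(\ell+1)\tau-1}\mathbb E[\Delta_u(A_u)].$$

*Proof.* Let $G$ be the reward collected from time $t$ through the end of the episode, and let
$$\Lambda=Q_*(S_t,A_t)-\mathbb E[G|\mathcal E,H_t,A_t]\in[0,1].$$
Telescoping Bellman's equation shows that $\mathbb E[\Lambda]$ is the sum in the statement. Let a prime denote conditioning on $(H_t,A_t)$. Since $A_t$ is independent of $\mathcal E$ given $H_t$, we have $\tilde Q_t(A_t)=\mathbb E'[G|\chi]+\mathbb E'[\Lambda|\chi]$. Hence,
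$$v_t(A_t)\le2\mathrm{Var}'(\mathbb E'[G|\chi])+2\mathbb E'[\Lambda^2]\overset{(a)}{\le}\mathbb I'(\chi;H_{(\ell+1)\tau})+2\mathbb E'[\Lambda],$$
where (a) follows from (1). By the chain rule, the first term on the right has expectation at most $J_\ell$. ∎

### 3.2 A Regret Bound

**Theorem 1. (exchange rate)** For every prior, a $\kappa$-calibrated value-IDS agent satisfies $D_\ell\le8\kappa\mathcal A\,J_\ell^{2^{-\tau}}$ for all $\ell$. Consequently,
$$\mathrm{Regret}(L)\le8\kappa\mathcal A\;b^{2^{-\tau}}L^{1-2^{-\tau}}.$$

*Proof.* Since $D_\ell\le1$, we may assume $J_\ell\le1$. Let $K=\kappa\mathcal A$, let $d_k$ be the expected shortfall at stage $k$, and let $x_k=J_\ell+2\sum_{j\ge k}d_j\le3$. If $t$ is the time of stage $k$, then
$$d_k^2\le\mathbb E[\Delta_t(\nu_t)^2]\overset{(a)}{\le}K\,\mathbb E[g_t(\nu_t)]\overset{(b)}{\le}Kx_{k+1}.$$
Here (a) holds because the ratio at $\nu_t$ is at most the ratio at $\nu_t^*$, which is at most $K$ by (2) and calibration. Step (b) follows from $g_t\le v_t$ and Lemma 1. Since $x_{k+1}\le4K$,
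$$x_k\le x_{k+1}+2\sqrt{Kx_{k+1}}\le\sqrt{16Kx_{k+1}}.$$
Iterating from $x_{\tau+1}=J_\ell$ gives $2D_\ell\le x_1\le16KJ_\ell^{2^{-\tau}}$. The regret bound follows by concavity. ∎

Thus calibrated value-IDS has sublinear regret in every episodic environment. The proof loses a square root at each stage. We show next that the agent does too.

## 4 Distraction

### 4.1 An Example

**Example 1. (gambles)** There are states $k=1,\ldots,\tau$, and episodes start at state $1$. The actions, in tie-breaking order, are *stop*, *continue*, and *gamble*. To *exit* is to spend the rest of the episode in rewardless states. The environment is identified by independent bits with
$$\mathbb P(\theta_k=1)=2^{-k-1}\quad(k=1,\ldots,\tau),\qquad\mathbb P(\xi=1)=\tfrac12 .$$

- At any state $k$, gambling pays a Bernoulli reward with mean $\theta_k/2$ and exits.
- At $k<\tau$, stopping pays $1/4$ and exits. Continuing pays nothing and leads to $k+1$.
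- At $k=\tau$, stopping and continuing pay Bernoulli rewards with means $1/4-\gamma\xi$ and $1/4-\gamma(1-\xi)$, where $\gamma\in[0,1/8]$ is known.

Only rewards are observed.

Since $h(p)\le p\ln(e/p)$, we have $\mathbb H(\mathcal E)<3$ for all $\tau$. The problem is also easy. For $\tau\ge2$, an agent can try each gamble $\lceil\log_2L\rceil$ times, then use one that has paid or else stop at state $1$. Its regret is at most $\frac\tau2\lceil\log_2L\rceil+\frac14$.

**Theorem 2. (distraction)** Apply to Example 1 a $\kappa$-calibrated value-IDS agent, or noiseless value-IDS with $\kappa=1$.

(i) If $\gamma=0$, then $\mathrm{Regret}(L)\ge2^{-12}\kappa^{-1}L^{1-2^{1-\tau}}$ for all $L$.

(ii) If $\gamma=1/(8\sqrt L)$, then $\mathrm{Regret}(L)\ge2^{-18}\kappa^{-2}L^{1-2^{-\tau}}$.

Part (ii) matches Theorem 1 up to a factor that depends on neither $\tau$ nor $L$. Part (i) concerns a single prior. Under it, average regret $\epsilon$ requires at least $(2^{12}\kappa\epsilon)^{-2^{\tau-1}}$ episodes.

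The mechanism is as follows. Suppose the current gamble is good with probability $p$, and some later gamble is good with probability $q$. Gambling offers pseudo-information of order $p$ at a shortfall of order one. Continuing offers $q$ at a shortfall of order $p$, because the cost of testing the later gamble is not charged. So the agent walks past the current gamble once $p$ falls to about $\sqrt q$. It then does the same at the next state.

### 4.2 Analysis

**Lemma 2. (dominance)** Suppose all shortfalls are positive. Let $\mathcal C$ be a nonempty set of actions such that, for all $a\in\mathcal C$ and $a'\notin\mathcal C$,
$$\Delta(a)\le\Delta(a')\qquad\text{and}\qquad g(a)/\Delta(a)>g(a')/\Delta(a').$$
Then every minimizer of $\Delta(\nu)^2/g(\nu)$ is supported on $\mathcal C$.

*Proof.* The objective is $\Delta(\nu)$ divided by $g(\nu)/\Delta(\nu)$, and the latter is a weighted average of the ratios $g(a)/\Delta(a)$. If $\nu(\mathcal C)<1$, condition $\nu$ on $\mathcal C$, or replace it by a point of $\mathcal C$ if $\nu(\mathcal C)=0$. This does not increase the first quantity and strictly increases the second. ∎

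Let $\mathbb P^0$ denote probability conditioned on $\theta_1=\cdots=\theta_\tau=0$, an event of probability at least $1/2$. The bits remain independent under the agent's posterior. Write
$$p_k=\mathbb P_t(\theta_k=1),\qquad z=\mathbb P_t(\xi=1),\qquad q_k=\mathbb P_t(B_k=1),$$
where $B_k=\max_{j>k}\theta_j$. Under $\mathbb P^0$, every gamble at state $k$ fails and replaces $p_k$ by $p_k/(2-p_k)\in[p_k/2,p_k]$. Hence $p_k\le1/4$ and $p_{k+1}\le q_k\le1/4$.

Abbreviate $p=p_k$ and $q=q_k$. At $k<\tau$, the three action values are $1/4$, $(1+B_k)/4$, and $\theta_k/2$. So $\pi_*(k)$ is *continue* exactly when $B_k=1$, and
$$\Delta(\text{stop})\ge\Delta(\text{continue})=\tfrac14p(1-q),\qquad\Delta(\text{gamble})\ge\tfrac14(1-p).$$
At $k=\tau$,
$$\Delta(\text{stop})=\tfrac p4+\gamma z,\qquad\Delta(\text{continue})=\tfrac p4+\gamma(1-z),\qquad\Delta(\text{gamble})=\tfrac14(1-p).$$
In particular, every action at state $k$ has shortfall at least $3p_k/16$.

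**Lemma 3. (neglect)** Under $\mathbb P^0$, the agent does not gamble

(i) at a state $k<\tau$, if $p_k\le\frac13\sqrt{p_{k+1}/\kappa}$;

(ii) at state $\tau$, if $z\in[1/4,3/4]$ and $p_\tau\le\gamma/(12\kappa)$.

*Proof.* We apply Lemma 2. Note that $\Delta(\text{gamble})\ge3/16$. For a calibrated agent, $g(\text{gamble})\le p/4$, so gambling has $g/\Delta\le4p/3$.

(i) Take $\mathcal C=\{\text{continue}\}$. This action has the least shortfall, $g(\text{stop})=0$, and $q\ge9\kappa p^2$. For a calibrated agent, $g(\text{continue})\ge q(1-q)/(16\kappa)$, so continuing has
$$g/\Delta\ge q/(4\kappa p)\ge9p/4>4p/3.$$
For the noiseless agent, $g(\text{continue})=h(q)$ and $g(\text{gamble})\le h(p)$. Since $h$ is increasing and concave on $[0,1/4]$,
$$\frac{h(p)}{h(q)}\le\max\Big\{1,\frac pq\Big\}<\frac3{4p}\le\frac{\Delta(\text{gamble})}{\Delta(\text{continue})}.$$

(ii) Take $\mathcal C=\{\text{stop},\text{continue}\}$. Both have shortfall at most $5\gamma/4<3/16$. The action $\pi_*(\tau)$ reveals $\xi$ if $\theta_\tau=0$ and says nothing about it otherwise. So both actions have $w=(1-p)\gamma^2z(1-z)\ge9\gamma^2/64$. For a calibrated agent, both therefore have
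$$g/\Delta\ge9\gamma/(80\kappa)\ge27p/20>4p/3.$$
For the noiseless agent, both have $g=(1-p)h(z)>0.4$, while $g(\text{gamble})\le h(1/96)<0.1$. ∎

*Proof of Theorem 2.* Work under $\mathbb P^0$, and let $\alpha=2^{1-\tau}$ and $y_k=36\kappa p_k$. Fix $k<\tau$. If the agent has never gambled at $k$, then $y_k\ge2^{4-k}$. Otherwise, Lemma 3(i) shows that $p_k\ge\frac16\sqrt{p_{k+1}/\kappa}$ just after the latest such gamble, and $p_{k+1}$ has not increased since. Hence, at all times,
$$y_k\ge\min\{2^{4-k},\sqrt{y_{k+1}}\}.$$
Since $2^{(4-k)2^{1-k}}\ge1/2$ for all $k$, iteration gives $y_1\ge\min\{1/2,y_\tau^\alpha\}\ge p_\tau^\alpha/2$. Counting only the first shortfall of episode $\ell$, with posteriors evaluated at its start,
$$D_\ell\ge\frac12\cdot\frac3{16}\,\mathbb E^0[p_1]\ge\frac{\mathbb E^0[p_\tau^\alpha]}{768\kappa}.\tag{3}$$
We will also use the fact that $2^{-(\tau+1)\alpha}\ge1/4$.

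(i) When $\gamma=0$, only the gamble carries pseudo-information at state $\tau$. Its probability $x$ minimizes $(p+x(1-2p))^2/x$, so $x=p/(1-2p)\le2p$. A failed gamble increases $1/p$ by less than $1/p$. Hence $\mathbb E^0[1/p_\tau]$ grows by at most $2$ per episode, and it is at most $2^{\tau+1}L$ for $\ell<L$. By Jensen's inequality, $\mathbb E^0[p_\tau^\alpha]\ge L^{-\alpha}/4$. Summing (3) gives the claim.

(ii) By posterior independence, $z$ is a martingale under $\mathbb P^0$. It moves only when the agent stops or continues at state $\tau$. If that action has posterior mean reward $m\in[1/8,1/4]$, Bayes' rule shows that the increment has conditional variance
$$\frac{z^2(1-z)^2\gamma^2}{m(1-m)}\le\gamma^2.\tag{4}$$
By Doob's maximal inequality, $z$ leaves $[1/4,3/4]$ within $L$ episodes with probability at most $16L\gamma^2=1/4$. If it does not leave, Lemma 3(ii) gives $p_\tau\ge\min\{2^{-\tau-1},\gamma/(24\kappa)\}$ throughout. Thus $\mathbb E^0[p_\tau^\alpha]\ge\frac34L^{-2^{-\tau}}/(192\kappa)$, and summing (3) gives the claim. ∎

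Part (ii) uses the objective only through Lemma 2. It therefore holds also for the generalized ratios $\Delta(\nu)^\lambda/g(\nu)$ of Lattimore and György (2021), for every $\lambda\ge1$.

## 5 The Benefits and Limits of Pessimism

To address a different failure, Lu et al. (2023, Section 7.4.3) add a constant to the numerator of variance-IDS, and they leave its analysis for future work. Writing the constant as $\eta^2>0$, the *pessimistic* agent solves
$$\min_\nu\ \frac{\Delta_t(\nu)^2+\eta^2}{v_t(\nu)}.$$
If $v_t\equiv0$, some action has zero shortfall and the agent selects it. We first develop two tools, which Section 6 also uses.

### 5.1 Two Tools

Suppose $\nu$ minimizes $(c(\nu)^2+\eta^2)/g(\nu)$, where $\eta\ge0$, the numerator is positive, and $g\ge0$ is not identically zero. Differentiating the logarithm in the direction of any distribution $\mu$ gives
$$\frac{g(\mu)}{g(\nu)}\le1+\frac{2c(\nu)\,(c(\mu)-c(\nu))}{c(\nu)^2+\eta^2}.\tag{5}$$

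The second tool propagates uncertainty across one timestep, in the spirit of the uncertainty Bellman equation (O'Donoghue et al., 2018). For $c\in[0,\infty]$, consider the loss of Huber (1964),
$$\phi_c(x)=\begin{cases}x^2&|x|\le c,\\2c|x|-c^2&|x|>c.\end{cases}$$
It is even, convex, at most $x^2$, and nondecreasing in $c$. Since $\phi_c(2x)\le4\phi_c(x)$, it satisfies $\phi_c(x+y)\le2\phi_c(x)+2\phi_c(y)$. Let
$$M_t=\max_a\tilde Q_t(a)-\max_a\overline Q_t(a),\qquad i_t=\mathbb I(\chi;A_t,O_{t+1}|H_t).$$
The $i_t$ sum to $J_\ell$ over episode $\ell$. Because $\chi$ determines $\pi_*$, we have $\max_a\tilde Q_t(a)=\mathbb E_t[V_*(S_t)|\chi]$. In particular, $\mathbb E_t[M_t]=\min_a\Delta_t(a)$.

**Lemma 4. (one-step redemption)** If $c\in[0,\infty]$ is a function of $(H_t,A_t)$, then
$$\mathbb E\big[\phi_c(\tilde Q_t(A_t)-\overline Q_t(A_t))\big]\le i_t+8\,\mathbb E[\phi_c(M_{t+1})],$$
where the last term is omitted at stage $\tau$.

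*Proof.* Let a prime denote conditioning on $(H_t,A_t)$, and let $G=R_{t+1}+\max_a\overline Q_{t+1}(a)\in[0,1]$. At stage $\tau$, read $\overline Q_{t+1}$ and $M_{t+1}$ as zero. Bellman's equation and the tower property give $\tilde Q_t(A_t)=\mathbb E'[G+M_{t+1}|\chi]$. Hence,
$$\phi_c(\tilde Q_t(A_t)-\overline Q_t(A_t))\le2(\mathbb E'[G|\chi]-\mathbb E'[G])^2+4\phi_c(\mathbb E'[M_{t+1}|\chi])+4\phi_c(\mathbb E'[M_{t+1}]).$$
Take expectations, applying (1) to the first term and Jensen's inequality to the others. ∎

### 5.2 Regret

**Theorem 3. (pessimism)**

(i) If $\overline b>0$ is a known upper bound on $b$ and $\eta=16\mathcal A(\overline b/L)^{1/(\tau+1)}$, the pessimistic agent satisfies
$$\mathrm{Regret}(L)\le17\tau\mathcal A\;\overline b^{\,1/(\tau+1)}L^{1-1/(\tau+1)}.$$

(ii) Let $\chi=Q_*$. For all $\tau$, $L$ and $\eta>0$, there is a prior over at most four environments, with three actions, under which
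$$\mathrm{Regret}(L)\ge2^{-11}\tau^{-1}L^{1-1/(\tau+1)}.$$

*Proof.* Part (ii) is proved in Appendix A. For (i), we may assume $\eta\le1$, since otherwise the bound exceeds $L$. We claim that, for all $a$,
$$v_t(a)\le(2/\eta)\,v_t(\nu_t)\qquad\text{and}\qquad\Delta_t(\nu_t)^2\le\eta^2+\mathcal A\,v_t(\nu_t).\tag{6}$$
Both are trivial if $v_t\equiv0$. Otherwise, let $d=\Delta_t(\nu_t)$. The first follows from (5), because $\Delta_t(a)\le1$ and $2d/(d^2+\eta^2)\le1/\eta$. For the second, let $s=v_t(\nu_t^*)/v_t(\nu_t)$. Then
$$d^2-\eta^2+sd^2\overset{(a)}{\le}2d\,\Delta_t(\nu_t^*)\overset{(b)}{\le}2d\sqrt{s\mathcal A\,v_t(\nu_t)}\le sd^2+\mathcal A\,v_t(\nu_t),$$
where (a) follows from (5) with $\mu=\nu_t^*$, and (b) follows from (2).

Now apply Lemma 4 with $c=\infty$. Since $M_t^2\le\sum_a(\tilde Q_t(a)-\overline Q_t(a))^2$, the first part of (6) yields
$$\mathbb E[v_t(A_t)]\le i_t+(16\mathcal A/\eta)\,\mathbb E[v_{t+1}(A_{t+1})].$$
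Thus $\mathbb E[v_t(A_t)]\le(16\mathcal A/\eta)^{\tau-1}J_\ell$ throughout episode $\ell$. By the second part of (6) and concavity,
$$\mathrm{Regret}(L)\le\tau L\eta+\tau\sqrt{\mathcal A(16\mathcal A/\eta)^{\tau-1}bL}.$$
Substituting for $\eta$ completes the proof. ∎

Pessimism thus reduces the learning time from doubly to singly exponential in $\tau$. But for $\tau\ge2$, no constant restores square-root regret.

## 6 Honoring Sunk Costs

### 6.1 Why the Path Matters

The standard route to square-root regret is a bound of the form $D_\ell^2\le\Gamma J_\ell$. No agent that looks only at current action values can satisfy one.

**Proposition 1.** Let $\tau=2$. Suppose the action distribution depends only on the stage and the posterior distribution of $Q_*(S_t,\cdot)$. Then no finite $\Gamma$ satisfies $D_0^2\le\Gamma J_0$ for all two-action problems.

*Proof.* Let $\mathbb P(\theta=1)=\delta\le1/2$ for a bit $\theta$. At state $2$, one action pays $1/4$ and the other pays $\theta$. Let $x$ be the probability that the agent selects the latter.

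In one problem, both actions at state $1$ pay nothing and lead to state $2$. Then $D_0\ge x/8$ and $J_0\le xh(\delta)$. In another, one of these actions instead pays $1/2$ and exits, and the agent proceeds to state $2$ with some probability $y$. Then $D_0\ge\max\{y/8,\delta/4\}$ and $J_0\le xyh(\delta)$.

A common $\Gamma$ requires $xy>0$, $\Gamma\ge x/(64h(\delta))$, and $\Gamma\ge\delta/(32xh(\delta))$. Hence $\Gamma^2\ge2^{-11}\delta/h(\delta)^2$, which diverges as $\delta\to0$. ∎

### 6.2 Sunk-Cost IDS

One scalar of additional state suffices. Let $C_t$ be the sum of $\Delta_u(A_u)$ over earlier times $u$ in the current episode. Define the *stake* of an action and its clipped pseudo-information by
$$c_t(a)=C_t+\Delta_t(a),\qquad g_t(a)=\mathbb E_t\big[\phi_{c_t(a)}(\tilde Q_t(a)-\overline Q_t(a))\big].$$
*Sunk-cost IDS* samples $A_t$ from
$$\nu_t\in\arg\min_\nu\ \frac{c_t(\nu)^2}{g_t(\nu)}.$$
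If $\min_ac_t(a)=0$ or $g_t\equiv0$, it selects an action of least shortfall.

The objective has the same form as that of value-IDS, so it is convex and has a minimizer supported on two actions (Russo and Van Roy, 2018). With $\chi=Q_*$, it uses only $C_t$ and the posterior distribution of $Q_*(S_t,\cdot)$.

The sunk cost makes the agent finish an investigation it has paid to begin. Clipping limits what it promises. With a stake of $c$, a large surprise of probability $q$ counts for about $cq$ rather than $q$, which removes the squaring seen in Example 1.

**Lemma 5. (maxima)** Let $c>0$, and let $e_a\ge0$ satisfy $\min_ae_a=0$. For all real numbers $x_a$,
$$\phi_c\big(\max_a(x_a-e_a)\big)\le\sum_a\frac c{c+e_a}\,\phi_{c+e_a}(x_a).$$

*Proof.* Let $y$ be the maximum. If $y\le0$, take $a$ with $e_a=0$. Then $x_a\le y\le0$, so $\phi_c(y)\le\phi_c(x_a)$. If $y=x_a-e_a>0$, then
$$\phi_c(y)=c\max_{0\le u\le1}\big(2u(x_a-e_a)-cu^2\big)\le c\max_{0\le u\le1}\big(2ux_a-(c+e_a)u^2\big)=\frac c{c+e_a}\phi_{c+e_a}(x_a).$$
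∎

**Theorem 4. (sunk costs)** For every prior, sunk-cost IDS satisfies $D_\ell^2\le(64\mathcal A)^\tau J_\ell$ for all $\ell$. Consequently,
$$\mathrm{Regret}(L)\le\sqrt{(64\mathcal A)^\tau\,bL}.$$

*Proof.* Let $\underline\Delta_t=\min_a\Delta_t(a)$ and $\underline c_t=C_t+\underline\Delta_t$. We claim that
$$c_t(\nu_t)\le2\underline c_t\qquad\text{and}\qquad\mathbb E_t[\phi_{\underline c_t}(M_t)]\le2\mathcal A\,g_t(\nu_t).\tag{7}$$
The first is the familiar near-greediness of IDS (Kirschner et al., 2021). Both are trivial if $\underline c_t=0$. Otherwise, Lemma 5 with $e_a=c_t(a)-\underline c_t$ gives
$$\mathbb E_t[\phi_{\underline c_t}(M_t)]\le\sum_a\underline c_t\,\frac{g_t(a)}{c_t(a)}.$$
This settles the case $g_t\equiv0$. In the remaining case, (5) with $\eta=0$ reads
$$0\le\frac{g_t(a)}{g_t(\nu_t)}\le\frac{2c_t(a)}{c_t(\nu_t)}-1 .$$
It gives $c_t(\nu_t)\le2c_t(a)$ and $g_t(a)/c_t(a)\le2g_t(\nu_t)/\underline c_t$ for all $a$, which proves (7).

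Next, apply Lemma 4 with $c=c_t(A_t)$. Before stage $\tau$, we have $c=C_{t+1}\le\underline c_{t+1}$, so (7) yields
$$\mathbb E[g_t(A_t)]\le i_t+16\mathcal A\,\mathbb E[g_{t+1}(A_{t+1})].$$
At stage $k$, it follows that
$$\mathbb E[\underline\Delta_t^2]\overset{(a)}{=}\mathbb E\big[\phi_{\underline c_t}(\mathbb E_t[M_t])\big]\overset{(b)}{\le}2\mathcal A\,\mathbb E[g_t(A_t)]\le2\mathcal A(16\mathcal A)^{\tau-k}J_\ell,$$
where (a) holds because $\mathbb E_t[M_t]=\underline\Delta_t\le\underline c_t$, and (b) follows from Jensen's inequality and (7).

Finally, (7) gives $\mathbb E[c_t(A_t)]\le2\mathbb E[C_t]+2\mathbb E[\underline\Delta_t]$. The sunk cost starts at zero, and $D_\ell$ is the expected stake at stage $\tau$. Therefore,
$$D_\ell\le\sum_{k=1}^\tau2^{\tau-k+1}\sqrt{2\mathcal A(16\mathcal A)^{\tau-k}J_\ell}=\sqrt{8\mathcal AJ_\ell}\,\sum_{j=0}^{\tau-1}(64\mathcal A)^{j/2}\le\sqrt{(64\mathcal A)^\tau J_\ell}.$$
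The regret bound follows from Cauchy–Schwarz. ∎

A factor of $\mathcal A^{\tau/2}$ is unavoidable at this level of generality. If each action sequence leads to its own Bernoulli reward, the environment is a bandit with $\mathcal A^\tau$ arms. For $L\ge\mathcal A^\tau$, a uniformly chosen best arm with a suitable gap forces every agent to incur regret $\Omega(\sqrt{\mathcal A^\tau L})$ (Auer et al., 2002), although $b\le\tau\ln\mathcal A$.

## 7 Closing Remarks

Value-IDS credits an action with information that lies ahead, but does not charge it the cost of collecting that information. We have shown that this omission costs exactly one square root per stage in the worst case. Measuring both shortfall and pseudo-information against the agent's total stake removes the loss.

Our results concern exact posteriors and pseudo-observations of $Q_*$. They do not address ensembles, richer general value functions, or pessimism that varies over time. For the noiseless agent we have only lower bounds. The constants in the lower bounds are small, so they do not conflict with good performance in short simulations.

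Theorem 4 remains exponential in $\tau$ even when there are few states, where agents that plan over whole episodes attain polynomial bounds. It would be interesting to know whether some other pseudo-observation closes that gap while keeping the simplicity of one ratio per timestep.

## Appendix A: Analysis of Pessimism in a Chain

We prove Theorem 3(ii). Let $\delta=L^{-1/(\tau+1)}/(512\tau)$. It suffices to find a prior under which $\mathrm{Regret}(L)\ge L\delta/4$.

**Large pessimism.** Suppose $\eta\ge\delta$. Let all actions exit at the first state. One pays $1/2$. The other two pay Bernoulli rewards with a common mean that is equally likely to be $1/8$ or $1/4$.

After any history, the uncertain actions have positive variance and a shortfall $d\ge1/4$, while the first action has neither. Their total probability $x$ minimizes $(x^2d^2+\eta^2)/x$, so $x=\min\{1,\eta/d\}$. Every episode therefore costs $xd=\min\{d,\eta\}\ge\delta$.

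**Small pessimism.** Suppose $\eta<\delta$. We use a chain of the kind studied by Lu et al. (2023) and Qin (2023), followed by a distracting final state.

At $k<\tau$, continuing leads to $k+1$. Both other actions exit and pay $r_k=\frac14+\frac{\tau-k}{4\tau}$. State $\tau$ is as in Example 1 with $\gamma=32\delta$, except that gambling pays a bit $\theta$, independent of $\xi$, with $\mathbb P(\theta=1)=\delta$.

Consider an episode that begins with $\theta$ unobserved and $z\in[1/4,3/4]$.

*The agent does not gamble at state $\tau$.* Any mixture $\mu$ of stopping and continuing has shortfall $d\in[3\delta/4,33\delta]$ and $v(\mu)\ge3\gamma^2/16=192\delta^2$. The gamble has variance at most $\delta$ and shortfall $(1-\delta)/4\ge d+1/8$. Along the segment from $\mu$ to the gamble, the objective is convex, and its logarithmic derivative at $\mu$ is at least
$$\frac{d/4}{d^2+\eta^2}-\frac{\delta}{192\delta^2}\ge\frac1{140\delta}-\frac1{192\delta}>0 .$$
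So no minimizer assigns probability to the gamble.

*The agent rarely reaches state $\tau$.* At $k<\tau$, exiting has zero variance and shortfall $d_0=\delta(1-r_k)\in[\delta/2,\delta]$. Continuing has positive variance and shortfall $d_1=(1-\delta)/(4\tau)\ge d_0+1/(8\tau)$. The probability $x$ of continuing minimizes $((d_0+x(d_1-d_0))^2+\eta^2)/x$, so
$$x=\frac{\sqrt{d_0^2+\eta^2}}{d_1-d_0}\le12\tau\delta .$$

Stop the martingale $z$ when it first leaves $[1/4,3/4]$. Until then, $\theta$ remains unobserved. By (4) and Chebyshev's inequality, it stops within $L$ episodes with probability at most
$$16L\gamma^2(12\tau\delta)^{\tau-1}\le L(128\tau\delta)^{\tau+1}=4^{-\tau-1}<\tfrac12 .$$
Before it stops, every action at the first state has shortfall at least $\delta/2$. Hence $\mathrm{Regret}(L)\ge L\delta/4$. ∎

## References

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002). "The nonstochastic multiarmed bandit problem." *SIAM Journal on Computing* 32(1).

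Goo, T. and K. Hong (2026). "Minimax-optimality of posterior sampling for reinforcement learning." arXiv:2609.33246.

Hao, B. and T. Lattimore (2022). "Regret bounds for information-directed reinforcement learning." *NeurIPS*.

Hao, B., T. Lattimore, and C. Qin (2022). "Contextual information-directed sampling." *ICML*.

Huber, P. J. (1964). "Robust estimation of a location parameter." *Annals of Mathematical Statistics* 35(1).

Kirschner, J., T. Lattimore, C. Vernade, and C. Szepesvári (2021). "Asymptotically optimal information-directed sampling." *COLT*.

Lattimore, T. and A. György (2021). "Mirror descent and the information ratio." *COLT*.

Lu, X., B. Van Roy, V. Dwaracherla, M. Ibrahimi, I. Osband, and Z. Wen (2023). "Reinforcement learning, bit by bit." *Foundations and Trends in Machine Learning* 16(6). arXiv:2103.04047.

Nikolov, N., J. Kirschner, F. Berkenkamp, and A. Krause (2019). "Information-directed exploration for deep reinforcement learning." *ICLR*.

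O'Donoghue, B., I. Osband, R. Munos, and V. Mnih (2018). "The uncertainty Bellman equation and exploration." *ICML*.

Qin, C. (2023). Technical note, as reported in Section 4.5.3 of Lu et al. (2023).

Russo, D. and B. Van Roy (2016). "An information-theoretic analysis of Thompson sampling." *Journal of Machine Learning Research* 17.

Russo, D. and B. Van Roy (2018). "Learning to optimize via information-directed sampling." *Operations Research* 66(1).
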